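# Exact Rates in Vapnik-Chervonenkis Bounds by Counting Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vayatis showed that, over a family of sets of VC dimension $V$, the probability that some empirical frequency exceeds its mean by more than $\epsilon$ is at most $K(V)\,n^{5V+21}\exp\{-nH(p+\epsilon,p)\}$ for large $n$. Here $H$ is the binary relative entropy, $p\neq 1/2$ is the critical value of the family, and $0<\epsilon<\min(p,1-p)$. We give a one-page proof whose only outside ingredient is Sauer's lemma. Each set of the family selects a subsample of $21n$ random points by rejection sampling, and we count the selected subsamples of size $n$. In the same range of $\epsilon$, and under the usual measurability convention, this gives the factor $(21n+1)^{V+3}$ for every $n\ge1$, with $p=1/2$ allowed.

## 1 Introduction

Generalization bounds in learning theory depend on how fast empirical frequencies converge, uniformly over a family of sets, to their expectations. Vapnik and Chervonenkis [13] gave the first exponential estimates, and Talagrand [12] obtained their sharp distribution-free form. For a given distribution one expects more: the exponential rate should be the Chernoff rate of the single worst set. Following his work with Azencott [17], Vayatis established this as the main theorem of [15] (see also [14], [16]). His proof compares the sample with a second sample of size about $n^3$. It then needs several estimates to pass from a random exponent to the exact one.

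In this paper, we show that these estimates can be avoided. Up to normalization, the likelihood ratio in Chernoff's argument is the probability that rejection sampling picks the observed sample out of a larger one. A VC family can pick only polynomially many subsamples, and all subsamples of a given size are equally likely to be among them. The theorem follows from these two observations.

We first fix the setting and use the finite case to motivate the argument. We then state the result and compare its proof with earlier ones. The complete proof is in the **Appendix**, which can be read directly after Section 2 and the statement of Theorem 4.1.

## 2 Setting

### 2.1 Notations

Let $\Gamma$ be a family of measurable subsets of $\mathbb{R}^d$, and let $X_1,X_2,\dots$ be independent with common distribution $\mu$. We write $X(n)=(X_1,\dots,X_n)$, $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$ and $[n]=\{1,\dots,n\}$. For $\epsilon>0$, the quantity to be bounded is

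$$\rho(\mu,n,\epsilon):=\mathbf{Pr}(\Omega),\qquad \Omega:=\Big\{\sup_{C\in\Gamma}\big(\mu_n(C)-\mu(C)\big)>\epsilon\Big\}.$$

Rates are expressed through the function

$$H(a,q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q},$$

with $0\log0=0$, and with $H(a,q)=+\infty$ if $a>1$ or $q=0<a$.

### 2.2 Basic definitions

**Definition 2.1 (VC dimension)** *The traces of $\Gamma$ on a finite set $F$ are the sets $C\cap F$ with $C\in\Gamma$. The VC dimension $V$ is the largest size of a set $F$ all of whose subsets are traces.*

We assume that $V$ is finite, and we use the following classical fact.

**Lemma 2.2 (Sauer [11]; see also [13])** *On a set of at most $N$ points, $\Gamma$ has at most $\sum_{j=0}^V\binom Nj\le(N+1)^V$ traces.*

**Definition 2.3 (critical value [15])** *Let $J=\{\mu(C):C\in\Gamma\}$. A $\mu$-critical value of $\Gamma$ is a minimizer $p$ of $q\mapsto H(q+\epsilon,q)$ over $J$.*

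The only property of $p$ that we need is

$$H(\mu(C)+\epsilon,\mu(C))\ \ge\ H(p+\epsilon,p)\qquad\text{for all } C\in\Gamma. \tag{1}$$

If the minimum is not attained, a minimizer in the closure of $J$ therefore serves equally well.

**Remark 2.4 (measurability)** As is customary, events of the form "there exists $C\in\Gamma$ such that ..." are taken to be measurable for the completed product measure. This is automatic for countable $\Gamma$. It also holds if $\Gamma=\{C_\theta\}$ is indexed by a Borel subset of a Polish space and $\{(\theta,x):x\in C_\theta\}$ is Borel, since our events are then projections of Borel sets.

Such a convention is tacit in [15], and it cannot be dropped. Under the continuum hypothesis, $[0,1]$ has a well-ordering with countable initial segments. These segments form a family of Lebesgue-null sets of VC dimension 1, and every finite sample lies in one of them (see [6]).

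## 3 Heuristics - The Finite Case

This section is motivation only. Take a set $C$ with $q=\mu(C)>0$ and $a=q+\epsilon<1$. The twisted distribution behind Chernoff's bound [3] has density $w_C$ with respect to $\mu$, equal to $a/q$ on $C$ and to $(1-a)/(1-q)$ elsewhere. The likelihood ratio $L_C=\prod_{i=1}^n w_C(X_i)$ has mean 1, and it is at least $e^{nH(a,q)}$ when $\mu_n(C)>a$. For a finite family of such sets, (1) gives

$$\rho(\mu,n,\epsilon)\,e^{nH(p+\epsilon,p)}\ \le\ \mathbb{E}\max_{C\in\Gamma}L_C\ \le\ |\Gamma|.$$

For an infinite family, we would like to replace $|\Gamma|$ by a number of traces. Suppose that all the densities are bounded by an integer $B$. Draw $Bn$ points from $\mu$, and let $C$ accept each point $x$ with probability $w_C(x)/B$. Given $X(n)$, the probability that $C$ accepts exactly the first $n$ points is

$$L_C\cdot B^{-n}(1-1/B)^{Bn-n}.$$

The factor multiplying $L_C$ does not depend on $C$, and it equals $1/\binom{Bn}{n}$ up to a polynomial factor. If all the sets decide with the same random numbers, they accept only polynomially many different subsamples. By symmetry, the probability that the first $n$ points form one of these is at most a polynomial divided by $\binom{Bn}{n}$. The binomial coefficients cancel, leaving a polynomial bound on $\mathbb{E}\sup_C L_C$.

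The density $w_C$ is large when $\mu(C)$ is much smaller than $\epsilon$. Such sets are far from critical, and it will be enough to cut their density off at $B=21$.

## 4 Distribution-Dependent VC Bound - Result and Comparison

**Theorem 4.1** *Let $\Gamma$ be a family of sets of finite VC dimension $V$, measurable in the sense of Remark 2.4, and let $p$ be a $\mu$-critical value of $\Gamma$. If $0<\epsilon<\min(p,1-p)$, then for every $n\ge1$,*

$$\rho(\mu,n,\epsilon)\ \le\ (21n+1)^{V+3}\exp\{-nH(p+\epsilon,p)\}. \tag{2}$$

Since $(21n+1)^{V+3}\le22^{V+3}\,n^{5V+21}$, this contains Theorem 4.1 of [15], with $K(V)=22^{V+3}$ and with the threshold $M=1$ on the sample size. The further hypotheses made there, that $\Gamma$ is totally bounded and that $p\ne1/2$, are not used.

**Remark 4.2** The condition $\epsilon<p$ serves only to make the constant 21 absolute. If we merely assume $0<p<1-\epsilon$, the same proof gives (2) with 21 replaced by any integer $B\ge\exp\{1+H(p+\epsilon,p)/\epsilon\}$.

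**Earlier proofs.** The argument outlined in [15] starts from Devroye's symmetrization [5]. It bounds a hypergeometric tail by Stirling's formula, which produces the function $H$ evaluated at a random frequency of the pooled sample. Integrating this bound takes a finite approximation of $\Gamma$, a uniform Varadhan-Laplace estimate, and a preliminary version of the theorem based on [12].

The closest later results that we know also use a second sample of arbitrary size. Catoni [1], [2] develops this approach with exchangeable priors, and in [2] keeps the exact Bernoulli log-Laplace transform. Leboeuf, LeBlanc and Marchand [9] keep the exact hypergeometric tail. These arguments again measure deviations from the pooled frequency. To reach the rate in (2) along that route, one still has to let the second sample grow faster than $n$ and to control the resulting perturbation of $H$ uniformly over $\Gamma$. Portier [10] gives short proofs of relative deviation bounds by Jensen's inequality, but with sub-Gaussian exponents.

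The proof below never forms a pooled frequency. The additional points enter only through the probability that they are all rejected, which has the same lower bound for every $C$. It therefore needs no symmetrization inequality, no tail estimate for sampling without replacement, no approximation of $\Gamma$ and no continuity estimate for $H$.

**Origin of the ingredients.** Enlarging the sample and using exchangeability goes back to [13]. The twisted distribution is classical, and [15] uses it for simulations. Rejection sampling is due to von Neumann [18]. Haghtalab, Roughgarden and Shetty [7], [8] used it, and a related coupling, to place samples from bounded densities inside a larger i.i.d. sample in the study of VC classes. Our accepted subsamples are traces of subgraphs, a standard device (see for instance [10]). Counting small configurations through the probability that a given one appears is in the spirit of Clarkson and Shor [4], and the bound on the largest binomial term is familiar from the method of types. Our contribution is to combine these tools so that a single count yields the exact rate. We have not seen this done elsewhere.

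## 5 Conclusions and Open Questions

For $0<\epsilon<\min(p,1-p)$, we draw two conclusions:

- The exact exponential rate follows from Sauer's lemma and a count of subsamples, with an auxiliary sample of linear size.
- The degree of the polynomial factor drops from $5V+21$ to $V+3$, and the bound is explicit for all sample sizes.

We do not prove the Azencott-Talagrand conjecture [15, Conjecture 4.2], which predicts the factor $K(V)(n\epsilon^2)^{V-1/2}$ for large $n\epsilon^2$. Our count bounds the number of accepted subsamples of size $n$ by the number of accepted subsamples of all sizes. It would be interesting to know how close a finer count can come to the conjecture.

## Appendix - Proof of Theorem 4.1

Set $h=H(p+\epsilon,p)$, $B=21$ and $N=Bn$. The second term of $H(p+\epsilon,p)$ is negative, so $\epsilon<p$ and $e^3<21$ give

$$h\ \le\ (p+\epsilon)\log\Big(1+\frac\epsilon p\Big)\ \le\ (p+\epsilon)\frac\epsilon p\ \le\ 2\epsilon\ \le\ \epsilon(\log B-1). \tag{3}$$

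A set with $\mu(C)+\epsilon\ge1$ cannot satisfy $\mu_n(C)>\mu(C)+\epsilon$, so we remove all such sets from $\Gamma$.

**The weights.** For $C\in\Gamma$, write $q=\mu(C)$ and $a=q+\epsilon<1$. With $a/0=\infty$, define

$$w_C(x)=\begin{cases}\min(a/q,\,B)&\text{if } x\in C,\\[2pt] (1-a)/(1-q)&\text{if } x\notin C.\end{cases}$$

Then $0<w_C\le B$ and $\int w_C\,d\mu\le a+(1-a)=1$. We claim that

$$\mu_n(C)>\mu(C)+\epsilon\quad\Longrightarrow\quad\prod_{i=1}^n w_C(X_i)\ge e^{nh}. \tag{4}$$

Since $w_C$ is larger on $C$ than off $C$, the hypothesis gives

$$\frac1n\sum_{i=1}^n\log w_C(X_i)\ \ge\ a\log\min\Big(\frac aq,B\Big)-(1-a)\log\Big(1+\frac{\epsilon}{1-a}\Big).$$

If $a/q\le B$, the right side equals $H(a,q)$, which is at least $h$ by (1). Otherwise it is at least $\epsilon\log B-\epsilon$, which is at least $h$ by (3). This proves (4).

**The count.** Let $U_1,\dots,U_N$ be uniform on $[0,B]$, independent of each other and of $X(N)$. Put

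$$I_C=\{i\in[N]:U_i\le w_C(X_i)\},\qquad \mathcal I=\{I_C:C\in\Gamma\}.$$

The set $I_C$ is determined by the trace of $C$ on $\{X_1,\dots,X_N\}$ and by two sets of the form $\{i:U_i\le t\}$, one for each value of $w_C$. There are at most $N+1$ sets of that form, so $|\mathcal I|\le(N+1)^{V+2}$ by Lemma 2.2. The pairs $(X_i,U_i)$ are i.i.d., so every $n$-element subset of $[N]$ has the same probability of belonging to $\mathcal I$. Hence

$$\binom Nn\mathbf{Pr}\{[n]\in\mathcal I\}\ =\ \mathbb{E}\,\big|\{I\in\mathcal I:|I|=n\}\big|\ \le\ (N+1)^{V+2}. \tag{5}$$

Now fix a value $x=(x_1,\dots,x_n)$ of $X(n)$ for which $\Omega$ occurs, and a set $C$ with $\mu_n(C)>\mu(C)+\epsilon$ at this value. The event $I_C=[n]$ implies $[n]\in\mathcal I$. By independence and (4),

$$\begin{aligned}\mathbf{Pr}\{[n]\in\mathcal I\mid X(n)=x\}\ &\ge\ \Big(\prod_{i=1}^n\frac{w_C(x_i)}{B}\Big)\Big(1-\frac1B\int w_C\,d\mu\Big)^{N-n}\\ &\ge\ e^{nh}\,B^{-n}(1-1/B)^{N-n}.\end{aligned}$$

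The last bound depends on neither $x$ nor $C$. Integrating it over $\Omega$ and using (5), we obtain

$$\rho(\mu,n,\epsilon)\,e^{nh}\,b_n\ \le\ (N+1)^{V+2},\qquad\text{where } b_k=\binom Nk B^{-k}(1-1/B)^{N-k}.$$

The numbers $b_0,\dots,b_N$ sum to 1. The largest is $b_n$, because $b_{k+1}/b_k=\frac{Bn-k}{(B-1)(k+1)}$ exceeds 1 exactly when $k<n$. Thus $b_n\ge1/(N+1)$, and (2) follows. $\blacksquare$
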